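# Compact Shortcuts for Whole Road Networks

Claude

*Autonomous unpublished manuscript*

*Sharp summary sizes under a changing edge-cost floor*

## 1. One shortcut for a whole network

Suppose that a traveller pays for each road segment used, and that each query names a floor below which no segment may be priced. Landers [1] compresses a single chain of segments for all floors at once. For a chain of $h$ edges and a given tolerance, his greedy rule finds the fewest groups of consecutive costs in $O(h\log(h+1))$ time. We remove the restriction to chains and replace an arbitrary undirected network between two terminals by one shortcut. The new difficulty is that the best route changes with the floor, so the cost to be summarized is no longer convex.

Let $G=(V,E)$ be undirected, with $n$ vertices, $m$ edges, and costs $w:E\to[0,U]$, where $U>0$. Fix distinct terminals $s,t$ joined by a path. We may assume that $G$ is connected and simple, since loops, other components, and all but the cheapest of parallel edges can be discarded. A *route* is a simple $s$–$t$ path. At floor $k$, put

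$$C_P(k)=\sum_{e\in P}\max(w(e),k),\qquad d(k)=\min_{\text{routes }P}C_P(k).$$

We allow $k<0$, where $d(k)=d(0)$. For $k\ge U$ we have $d(k)=\eta k$, where $\eta$ is the fewest edges on a route. Only the floors in $[0,U]$ need a summary.

**Summaries and their size.** A *summary with tolerance* $\varepsilon$ is a continuous piecewise linear function $\widehat d$ with

$$0\le d(k)-\widehat d(k)\le\varepsilon\qquad(0\le k\le U).$$

Let $r(\varepsilon)$ be the fewest pieces of such a function. On a chain, this class includes every grouped summary of [1] that meets the tolerance. Running times count exact arithmetic operations and comparisons. A *search* is one shortest-path computation with nonnegative costs, and takes $O(m+n\log n)$ time.

Our main result, Theorem 3, finds a summary with exactly $r(\varepsilon)$ pieces using $O(m)$ searches. On networks of fixed treewidth it takes $O(m\log(m+1))$ time, the bound that [1] obtains for chains. For $\varepsilon>0$ it also shows that $r(\varepsilon)=O(1+B)$, where

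$$B=\min\left\{m,\ \sqrt{\frac{mU}{\varepsilon}},\ \left(\frac{nU}{\varepsilon}\right)^{2/3}\right\}.\tag{1}$$

Theorem 4 shows that this order is sharp in the worst case, for every $m\le n^2$ and every positive tolerance.

The size bound previously known for chains is $O(1+\sqrt{hU/\varepsilon})$ [2]. For networks, standard arguments give $O(\min\{mn,\ 1+nU/\varepsilon\})$. On a dense graph with $U/\varepsilon=n$, that is $O(n^2)$ pieces, whereas the true worst case is $\Theta(n^{4/3})$.

We also speed up the original problem. Theorem 5 builds the $r$ greedy groups of a chain in $O(h\log(r+1))$ time, which is optimal for algebraic computation trees when $2\le r\le h/2$.

## 2. How complicated can the distance be?

A network may have exponentially many routes. Even so, its distance is the difference of two chain costs.

**Theorem 1 (Exact distance curve).** *There are numbers $\theta_1,\dots,\theta_{m-\eta}\in[0,U]$ such that*

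$$d(k)=\sum_{e\in E}\max(w(e),k)-\sum_{i=1}^{m-\eta}\max(\theta_i,k).\tag{2}$$

*In particular, $d$ has at most $2m$ pieces on $[0,U]$. It can be computed with $O(m)$ searches, or in $O(m\log(m+1))$ time if $G$ has treewidth at most a fixed constant $\tau$.*

> Each edge creates at most one upward bend, and each downward bend is paid for by an upward one.

*Proof.* Consider the charge of the edges that a best route avoids:

$$S(k)=\sum_{e\in E}\max(w(e),k)-d(k)=\max_P\sum_{e\notin P}\max(w(e),k).$$

This is a finite maximum of convex piecewise linear functions with integer slopes, so it is again such a function. It is constant for $k\le0$ and equals $(m-\eta)k$ for $k\ge U$. Its slope jumps are therefore positive integers, located in $[0,U]$, with total $m-\eta$. List each location as many times as the size of its jump to obtain the $\theta_i$. Then $S$ and $\sum_i\max(\theta_i,k)$ have equal slopes and agree for $k\ge U$. This proves (2), and $d$ has at most $2m-\eta<2m$ breakpoints.

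To compute $d$, cut $[0,U]$ at the edge costs. On each of the at most $m+1$ resulting intervals, every $C_P$ is a line, and one search returns a lowest line at any chosen floor. The method of Eisner and Severance [4] finds a lower envelope of lines having $p$ pieces with $O(p)$ such calls. The intervals contain $O(m)$ pieces in total, so $O(m)$ searches suffice. They also provide an optimal route for each of these pieces.

For fixed treewidth $\tau$, one can compute in $O(n)$ time a rooted binary tree decomposition with $O(n)$ nodes, width at most $3\tau+2$, and depth $O(\log n)$ [5, 6]. Add $s,t$ to every bag, and assign each edge to one bag containing both its ends. Let $G_x$ consist of the $m_x$ edges assigned within the subtree of node $x$. For each pair of vertices in the bag of $x$, store their distance curve in $G_x$, or $\infty$ if they are not connected there. By (2), each curve has $O(m_x+1)$ pieces once collinear pieces are merged.

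A path in $G_x$ between bag vertices splits, at bag vertices, into edges assigned to $x$ and paths lying in one child's subgraph. Each path of the latter kind has its ends in that child's bag. Thus Floyd–Warshall on the bag of $x$ obtains its curves from the children's curves with a constant number of sums and minima. Each operation is a linear-time merge, so node $x$ takes $O(m_x+1)$ time. The numbers $m_x$ total at most $m$ at each depth, which gives the stated bound. □

For a chain, the second sum in (2) is empty. In general, both lists in (2) can be grouped as in [1], and the resulting signed error is exactly the difference of the two chain errors computed there. The next section gives a sharper way to control the error on dense networks.

## 3. A small network and the price of a coarse grid

Join $s$ and $t$ by two disjoint roads, with costs $(1,9)$ and $(5,6)$. The first road is best up to floor two, and the second is best afterwards. The second list in (2) is $(2,9)$, so

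$$d(k)=\max(1,k)+\max(5,k)+\max(6,k)-\max(2,k).$$

The slopes are $0,1,0,1,2$ in turn. No grouped summary of a single list reproduces the downward bend at two.

**A certificate for an interval of floors.** Fix a *cell* $I=[a,b]\subseteq[0,U]$ with $a<b$. Call an edge *light* if its cost is at most $b$. Charge each light edge exactly $k$, and leave the other costs unchanged:

$$\lambda_P(k)=\sum_{\substack{e\in P\\ w(e)\le b}}k+\sum_{\substack{e\in P\\ w(e)>b}}w(e),\qquad \ell(k)=\min_P\lambda_P(k).$$

Let $Q=Q_I$ be any route minimizing $\lambda_P(a)$, and let $L_I$ be the line agreeing with $\ell$ at $a$ and $b$. Define the *gap*

$$\gamma(I)=\max\{C_Q(a)-L_I(a),\ C_Q(b)-L_I(b)\}.$$

Two searches determine $Q$, $L_I$ and $\gamma(I)$.

On $I$ we have $\lambda_P\le C_P$, with equality at $b$. Hence $\ell\le d$ on $I$, and $L_I(b)=d(b)$. Since $\ell$ is concave, $L_I\le\ell$ on $I$. Since $C_Q-L_I$ is convex, its maximum on $I$ occurs at an endpoint. Therefore

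$$L_I\le d\le C_Q\le L_I+\gamma(I)\qquad\text{on }I.\tag{3}$$

In the example, take $I=[0,3]$. The two roads give the lines $9+k$ and $11$. Thus $L_I(k)=9+2k/3$, the route $Q$ is the first road, and $\gamma(I)=1$.

**Theorem 2 (Total gap on a grid).** *Divide $[0,U]$ into $q\ge1$ equal cells $I_0,\dots,I_{q-1}$. For any choice of the minimizing routes,*

$$\sum_{j}\gamma(I_j)\le 9U\min\left\{\frac mq,\ \frac n{\sqrt q}\right\}.\tag{4}$$

*Consequently, using $L_{I_j}$ on each cell gives expected error at most $9U\min\{m/q^2,\ n/q^{3/2}\}$ for a floor uniform on $[0,U]$.*

> A single cell can have a large gap, but an undirected network cannot make many cells have large gaps.

*Proof.* Put $\Delta=U/q$, so that $I_j=[j\Delta,(j+1)\Delta]$. Let $Q_j$ be its route. Let $F_j$ be the set of edges of $Q_j$ whose costs lie in the window $((j-1)\Delta,(j+1)\Delta]$. We bound the gaps by the sizes of these sets, and then bound those sizes.

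Write $a=j\Delta$, $b=a+\Delta$ and $Q=Q_j$. We claim that

$$C_Q(a-\Delta)+C_Q(a)+C_Q(b)\le3\lambda_Q(a)+3\Delta|F_j|.$$

An edge of cost $w>b$ contributes $3w$ to both sides. An edge of cost at most $a-\Delta$ contributes $3a$ to both. An edge of $F_j$ contributes at most $3b$ to the left side and exactly $3a+3\Delta=3b$ to the right. This proves the claim.

Both terms in the definition of the gap are nonnegative, so the gap is at most their sum. Using the claim, together with $L_{I_j}(a)=\lambda_Q(a)\le d(a)$ and $C_Q\ge d$, we obtain

$$\begin{aligned}\gamma(I_j)&\le C_Q(a)+C_Q(b)-\lambda_Q(a)-d(b)\\&\le 2d(a)-d(a-\Delta)-d(a+\Delta)+3\Delta|F_j|.\end{aligned}$$

When we sum over $j$, the terms involving $d$ telescope to

$$[d(0)-d(-\Delta)]-[d(U)-d(U-\Delta)].$$

The first bracket is zero, and the second is nonnegative because $d$ is nondecreasing. Hence

$$\sum_j\gamma(I_j)\le3\Delta\sum_j|F_j|.\tag{5}$$

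Windows whose indices have the same parity are disjoint. The corresponding sets $F_j$ are therefore disjoint, and $\sum_j|F_j|\le2m$.

For the bound in terms of $n$, fix a parity, and suppose it has $q'$ indices. Add its sets $F_j$, in increasing order of $j$, to an initially empty graph $H$ on $V$. Just before $F_j$ is added,

$$\sum_{v\text{ on }Q_j}\deg_H(v)\le3n.\tag{6}$$

This is clear for $j\le1$, when $H$ is empty. For $j\ge2$, consider the costs that define $\lambda_P(a)$ for this cell, where $a=j\Delta>0$. Every edge costs at least $a$. Every edge of $H$ is light and costs exactly $a$. Suppose some vertex had two $H$-neighbours at least three steps apart on $Q_j$. The detour through that vertex would cost $2a$ and replace a subpath costing at least $3a$. The resulting walk would contain a route cheaper than $Q_j$, which is impossible. Thus each vertex has at most three $H$-neighbours on $Q_j$. Since $H$ is simple, (6) follows.

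Adding $F_j$ raises degrees only on $Q_j$, and raises each by at most two. By (6), it increases $\sum_v\deg_H(v)^2$ by at most $4\cdot3n+4n=16n$. After all $q'$ additions, Cauchy–Schwarz gives

$$(2|E(H)|)^2\le n\sum_v\deg_H(v)^2\le16n^2q'.$$

So $|E(H)|\le2n\sqrt{q'}$. Adding the bounds for the two parities gives

$$\sum_j|F_j|\le2n\sqrt{2q}\le3n\sqrt q.$$

Substituting both estimates in (5) proves (4). By (3), the expected error is at most $q^{-1}\sum_j\gamma(I_j)$. □

## 4. Build the smallest summary of a network

Theorem 2 limits the number of bad cells at every scale. We can therefore refine only the cells whose certificates are too weak.

**Theorem 3 (Fewest pieces for any network).** *Let $G$ be undirected, with $n$ vertices, $m$ edges, costs in $[0,U]$, and fixed terminals $s,t$.*

*(a) For any $\varepsilon\ge0$, a summary with tolerance $\varepsilon$ and exactly $r(\varepsilon)$ pieces can be built in $O(m(m+n\log n))$ time. For fixed treewidth, $O(m\log(m+1))$ time suffices.*

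*(b) For any $\varepsilon>0$,*

$$r(\varepsilon)\le\min\left\{2m,\ \ 1+17\sqrt{\frac{mU}{\varepsilon}},\ \ 1+38\left(\frac{nU}{\varepsilon}\right)^{2/3}\right\}.$$

*With $B$ as in (1), a summary with tolerance $\varepsilon$ and $O(1+B)$ pieces can be built using $O(1+B)$ searches.*

> In the worst case, a network needs no more pieces, up to a constant factor, than a chain with as many edges. A dense network can have a much smaller worst case.

**Construction: halve the uncertified cells**

```
01 Start with the single cell [0, U].
02 For each new cell I, compute its route, line L_I and gap.
03 While some cell has gap > epsilon/2:
   replace it by its two halves and apply 02 to them.
04 At the left end a of each final cell I, store L_I(a).
05 At U, store d(U).
06 Join the stored values by straight segments.
```

*Proof.* For (a), compute $d$ by Theorem 1. Given a continuous piecewise linear function with $p$ pieces and an error bound, the algorithm of Imai and Iri [7] finds in $O(p)$ time a continuous piecewise linear approximation within that bound having the fewest pieces. Apply it to $d-\varepsilon/2$ with error bound $\varepsilon/2$. Since $p\le2m$, this adds only $O(m)$ time. For $\varepsilon=0$, return $d$ itself.

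For (b), the exact curve gives the bound $2m$. It also gives the required algorithm when $B=m$. For the other two bounds, use the construction above and write $T=U/\varepsilon$.

Every cell that is examined belongs to the grid with $q$ equal cells for some $q\in\{1,2,4,\dots\}$. By (4), the number of cells of this grid that are halved is at most

$$\min\left\{q,\ \frac{18mT}{q},\ \frac{18nT}{\sqrt q}\right\}.$$

This is less than one for large $q$, so the construction stops. Put $X=\sqrt{18mT}$ and $Y=(18nT)^{2/3}$. Summing geometric series over the powers of two, on either side of $X$ and of $Y$ respectively, gives

$$\sum_q\min\left\{q,\frac{X^2}q\right\}\le4X\le17\sqrt{mT},$$

$$\sum_q\min\left\{q,\frac{Y^{3/2}}{\sqrt q}\right\}\le\left(2+\frac1{1-2^{-1/2}}\right)Y\le38(nT)^{2/3}.$$

Each halving adds one cell and four searches. This proves the bounds on size and on searches.

It remains to check the error. Let $I=[a,b]$ be a final cell. The stored value at $a$ is $L_I(a)$. The stored value at $b$ is either $d(U)$ or the value of the next cell's line. By (3), it lies between $d(b)-\varepsilon/2$ and $d(b)=L_I(b)$. Thus $L_I-\varepsilon/2\le\widehat d\le L_I$ on $I$. Applying (3) once more gives

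$$\widehat d\le d\le C_{Q_I}\le\widehat d+\varepsilon\qquad\text{on }I.\tag{7}$$

In particular, $\widehat d$ has tolerance $\varepsilon$. □

Planar networks have $m=O(n)$, so they need only $O(1+\sqrt{nU/\varepsilon})$ pieces. The argument for (6) is the only part of the size bound that uses undirected edges.

## 5. Why fewer pieces cannot suffice

All three terms in (1) are needed. This remains true if we allow errors of either sign, allow discontinuities, and ask only for a small average error.

**Theorem 4 (Matching size bound).** *Let $n\ge2$, $1\le m\le n^2$ and $U,\varepsilon>0$, and define $B$ by (1). There is a simple undirected network, with at most $n$ vertices, at most $m$ edges, and costs in $[0,U]$, having the following property. Every piecewise linear function $g$, continuous or not, with*

$$\mathbb E\,|d(K)-g(K)|\le\varepsilon\qquad\text{for }K\text{ uniform on }[0,U]$$

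*has more than $B/800$ pieces.*

> A complete bipartite graph makes many small steps in the distance. Copies placed in series make every step too tall to ignore.

*Proof.* If $B<400$, a single edge suffices. Otherwise put

$$p=\left\lfloor\frac{\sqrt B}{10}\right\rfloor\ge2,\qquad q=p^2,\qquad u=\frac U{4q}.$$

Then $B/400\le q\le B/100$.

**One staircase.** Between two terminals $s,t$, place vertices $x_i,y_j$ for $0\le i,j<p$. Give the edges the costs

$$w(sx_i)=U-upi,\qquad w(x_iy_j)=u\bigl(q+2(pi+j)\bigr),\qquad w(y_jt)=U-uj.$$

All costs lie in $[0,U]$, and the edges at the terminals cost at least $3uq$. Consider floors $k=u(q+\kappa)$ with $0\le\kappa\le2q-2$. These floors do not affect the edges at the terminals.

Label the direct route $s,x_i,y_j,t$ by $z=pi+j$, so that $z$ ranges over $0,\dots,q-1$. This route costs

$$2U+uq+u\max(z,\kappa-z).\tag{8}$$

Any other route uses at least three middle edges, so it costs at least $2U-u(q-1)+3k$. The direct route with label zero costs $2U+k$. Because $k\ge uq$, every indirect route exceeds the optimum by more than $u$. The distance is therefore $2U+uq+uf(\kappa)$, where

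$$f(\kappa)=\min_{0\le z<q}\max(z,\kappa-z).$$

For each $z=0,\dots,q-2$, the function $f$ rises linearly from $z$ to $z+1$ on $[2z,2z+1]$. It then stays constant on $[2z+1,2z+2]$. Call the interval of floors corresponding to $[2z,2z+2]$ a *step*.

**Many copies.** Join

$$c=\lfloor128q\varepsilon/U\rfloor+1$$

staircases in series. Their distances add. Each step has length $2u$, and on it $d$ is a line plus a symmetric tent of height $cu/2$.

Consider approximating this tent by a line in integrated absolute error. Averaging the line with its mirror image produces a constant and does not increase the error. The tent's values are uniformly distributed on $[0,cu/2]$, so their mean distance from any constant is at least $cu/8$. Hence any line has integrated error at least $cu^2/4$ against $d$ on a step.

If $g$ has at most $q/2$ pieces, it is linear on the interiors of at least $q/2$ of the $q-1$ steps. Consequently,

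$$\mathbb E\,|d(K)-g(K)|\ge\frac1U\cdot\frac q2\cdot\frac{cu^2}4=\frac{cU}{128q}>\varepsilon.$$

So more than $q/2\ge B/800$ pieces are required.

**The size of the network.** There are $c(2p+1)+1\le4cp$ vertices and $c(q+2p)\le3cq$ edges. From $q\le B/100$, $m\le n^2$ and (1), we get

$$cp\le\sqrt q+\frac{128q^{3/2}\varepsilon}U\le0.1n+0.128n<\frac n4,$$

$$cq\le q+\frac{128q^2\varepsilon}U\le0.01m+0.0128m<\frac m3.$$

Both size limits are met. □

A single staircase has $q+2\sqrt q$ edges and at least $2q-3$ breakpoints. The constant two in Theorem 1 is therefore asymptotically best possible.

**Errors for a fixed budget.** Theorems 3 and 4 also determine what $r$ pieces can achieve. Suppose $m\le n^2$ and $1\le r\le m/800$. Over networks within these size limits, the worst case of the best attainable error is

$$\Theta\left(U\min\left\{\frac m{r^2},\ \frac n{r^{3/2}}\right\}\right).$$

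This holds both for the largest error and for the average error under a uniform floor. For the upper bound, apply Theorem 3(b) with $\varepsilon=300U\min\{m/r^2,n/r^{3/2}\}$, which gives fewer than $r+1$ pieces. For the lower bound, apply Theorem 4 with $\varepsilon$ chosen so that $B=800r$.

## 6. Group a chain without sorting it

Return to a chain with $h$ nonnegative costs, given in road order. Write $(x)_+=\max(x,0)$. A group $\Gamma$ of costs with mean $\mu$ has largest error [1]

$$A(\Gamma)=\sum_{w\in\Gamma}(\mu-w)_+=\sum_{w\in\Gamma}(w-\mu)_+.$$

Call $\Gamma$ *admissible* if $A(\Gamma)\le\varepsilon$. The greedy rule repeatedly removes the longest admissible prefix of the remaining costs in sorted order. By [1, Theorem 2], its number $r$ of groups is the minimum among consecutive partitions into admissible groups.

We use two elementary facts. Every cost lies within $A(\Gamma)$ of its group's mean, so an admissible group has range at most $2\varepsilon$. Also, $A(\Gamma)$ is at most $|\Gamma|$ times the range of $\Gamma$.

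**Theorem 5 (Faster greedy grouping).** *For any $\varepsilon\ge0$, the sizes and means of the $r$ greedy groups can be listed in increasing order of cost in $O(h\log(r+1))$ time and $O(h)$ space. For $2\le r\le h/2$, every algebraic computation tree for this task takes $\Omega(h\log r)$ steps on some input with $r$ groups.*

*If $\varepsilon>0$, and rounding down and dictionary operations on the integers $\lfloor w/\varepsilon\rfloor$ take constant expected time, the expected time can be reduced to $O(h+r\log(r+1))$.*

> The logarithm need only depend on the size of the summary.

*Proof.* We first remove the moving mean from the admissibility test. Let $R$ be the remaining costs, and let $\xi$ be the largest number with $\sum_{w\in R}(\xi-w)_+\le\varepsilon$. A nonempty sorted prefix $\Gamma$ of $R$ is admissible exactly when

$$\sum_{w\in\Gamma}(w-\xi)_+\le\varepsilon.\tag{9}$$

Suppose that $\Gamma$ is admissible. Costs outside $\Gamma$ are at least $\mu$, so $\sum_{w\in R}(\mu-w)_+=A(\Gamma)\le\varepsilon$. Hence $\mu\le\xi$, and (9) follows from the second formula for $A$. Conversely, suppose that (9) holds. If $\mu\le\xi$, the first formula for $A$ and the definition of $\xi$ show admissibility. If $\mu>\xi$, the second formula and (9) do so.

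**Finding one group.** Keep the costs in a sequence of nonempty blocks, with every cost in one block at most every cost in the next. Blocks are unsorted internally. Each stores its size, sum and maximum.

A number $y$ is at most $\xi$ exactly when $\sum_{w\in R}(y-w)_+\le\varepsilon$. Running counts and sums therefore find the first block whose maximum exceeds $\xi$, in constant time per block passed. If there is no such block, all remaining costs form the group. Otherwise, test the median of this block and continue in the undecided half. With linear-time selection [8], this identifies all costs at most $\xi$ in time linear in the block's size. Their count and sum determine $\xi$.

Next, starting from the rest of that block, accumulate the quantities $w-\xi$ until (9) would fail. Whole blocks are handled through their totals. The block where the scan stops is handled by repeated medians, and the totals of its unassigned part are recomputed.

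Every block passed completely belongs to the new group. Finding a group thus costs constant time per block consumed, plus time linear in the sizes of at most two *stopping blocks*.

**Choosing blocks by rank.** For a guess $N\le h$, repeated selection forms $N$ blocks of size $O(h/N)$ in $O(h\log(N+1))$ time. Up to $N$ groups can then be found in $O(h)$ time. If costs remain, restart with a larger guess. Use the guesses $2,4,16,256,\dots$, capped at $h$, as in Chan's convex hull algorithm [9]. The last guess is at most $\max(2,r^2)$. The logarithms of the guesses are bounded by a geometric series, so the total time is $O(h\log(r+1))$.

**Choosing blocks by value.** Under the additional assumptions, put each cost in bucket $\lfloor w/\varepsilon\rfloor$. A group meets at most three buckets, so at most $3r$ buckets are nonempty. Sort their keys. Cut a bucket holding $N$ costs into $N$ equal subintervals, and use the nonempty subintervals as blocks. Apart from sorting the keys, this takes $O(h)$ expected time.

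Each block has at most $N$ costs and range less than $\varepsilon/N$, so all its nonempty subsets are admissible. A greedy group that starts in a block therefore takes the rest of that block. Hence a block meets at most two groups. A stopping block either meets the current group or contains the first cost of the next group. Each block is thus a stopping block only $O(1)$ times, and all scans take $O(h)$ time together.

**The lower bound.** Fix $r$ of the costs at $D,2D,\dots,rD$, where $D=5\varepsilon+1$, and let the other $h-r$ costs vary. Consider the set of inputs for which $r$ groups suffice. The fixed costs must lie in different groups. On this set, each variable cost therefore lies within $2\varepsilon$ of a fixed cost, and these neighbourhoods are disjoint.

Every assignment of the variable costs to fixed values belongs to the set. Different assignments lie in different connected components, so there are at least $r^{h-r}$ components. Ben-Or [10] proved that deciding membership in a subset of $\mathbb R^{h'}$ with $M$ components needs depth at least $c_1\log M-c_2h'$, for absolute constants $c_1,c_2>0$. A grouping algorithm decides our set if we stop it at its time bound for inputs with $r$ groups. This gives $\Omega(h\log r)$ for $r$ above a constant. For smaller $r$, the means depend on every input cost, which already requires $\Omega(h)$ steps. □

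## 7. Look up costs and return routes

To answer a query $k\le U$, find its cell by binary search and evaluate one line. For $k\ge U$, return $\eta k$ and a route with the fewest edges. The route certificate in [1] adds the errors of all shortcuts on the returned route. Here one tolerance covers the entire journey.

**Corollary 6 (A short list of routes).** *For an undirected network with costs in $[0,U]$, fixed terminals and $\varepsilon>0$, one can use $O(1+B)$ searches to build a list of $O(1+B)$ routes. For any floor $k\ge0$, an $O(\log(2+B))$-time lookup identifies a listed route $Q$ with*

$$0\le C_Q(k)-d(k)\le\varepsilon.$$

*For all parameters allowed in Theorem 4, some network requires more than $B/800$ routes in any list with this error guarantee.*

> In the worst case, near-optimal routes and approximate distances need lists of the same order.

*Proof.* If $B=m$, keep the optimal routes found in Theorem 1. Otherwise keep the route of each final cell and apply (7). Add one route with the fewest edges for floors above $U$.

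For the lower bound, the case $B<400$ is trivial. Otherwise use the network of Theorem 4 and the $q$ floors $k_z=u(q+2z)$, for $0\le z<q$. Within one staircase, (8) shows that the direct route labelled $z'$ exceeds the optimum at $k_z$ by $u|z-z'|$. An indirect route exceeds it by more than $u$. At two different floors $k_z$, the excesses of any fixed route thus total at least $u$ per staircase. Over the whole network they total at least $cu>2\varepsilon$. No route can serve two of these floors, so at least $q>B/800$ routes are needed. □

**Related work.** The floor model and the chain problem are those of Landers [1]. The closest earlier size bound is due to Takazawa [2], who studies approximation of loss functions by conditional means. He proves optimality of a greedy partition and a bound that rescales to $1+\sqrt{hU/\varepsilon}$ groups for a chain. Both works treat a convex cost with no choice of route. Minimizing a chain's average error is a different problem, reducible to a fixed-link path in a Monge graph; Chi and Lian [11] give an $O(h\log h)$ algorithm for such paths.

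For general linear edge costs, a distance curve can have $n^{\Omega(\log n)}$ pieces, even in a planar graph [12]. Foschini, Hershberger and Suri [13] prove a similar bound for time-dependent travel and study approximations. Karp and Orlin [3] treat edge costs whose slopes are zero or one, where integrality allows at most $n$ pieces. Applying that observation between successive edge costs gives the $O(mn)$ bound mentioned in Section 1. Uniform sampling gives the other bound, because $d$ has slope less than $n$.

Several of our tools are borrowed. Computing a curve with a number of searches proportional to its size follows [4]; Dehne, Omran and Sack [14] give a time-dependent counterpart. The final simplification in Theorem 3(a) is that of Imai and Iri [7]. Refining intervals between upper and lower bounds is the sandwich method for convex functions [15]. The fact that a vertex has at most three neighbours on an unweighted shortest path is classical. The contributions here are the decomposition (2), the gap bound (4) for a nonconvex distance, the matching size bounds, and the construction times that follow. Our lower bounds for networks concern size only. We do not show that the $O(m)$ searches in Theorem 3(a) are necessary.

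[1] J. R. Landers. Compact Road Shortcuts with Guaranteed Error. Manuscript, November 22, 2026.

[2] Y. Takazawa. Precomputable Trade-off Between Error and Breakpoints in Piecewise Linearization for First-Order Loss Functions. arXiv:2309.10666, 2023.

[3] R. M. Karp and J. B. Orlin. Parametric Shortest Path Algorithms with an Application to Cyclic Staffing. *Discrete Appl. Math.* 3, 1981.

[4] M. J. Eisner and D. G. Severance. Mathematical Techniques for Efficient Record Segmentation in Large Shared Databases. *J. ACM* 23(4), 1976.

[5] H. L. Bodlaender. A Linear-Time Algorithm for Finding Tree-Decompositions of Small Treewidth. *SIAM J. Comput.* 25(6), 1996.

[6] H. L. Bodlaender and T. Hagerup. Parallel Algorithms with Optimal Speedup for Bounded Treewidth. *SIAM J. Comput.* 27(6), 1998.

[7] H. Imai and M. Iri. An Optimal Algorithm for Approximating a Piecewise Linear Function. *J. Inf. Process.* 9(3), 1986.

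[8] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, and R. E. Tarjan. Time Bounds for Selection. *J. Comput. Syst. Sci.* 7(4), 1973.

[9] T. M. Chan. Optimal Output-Sensitive Convex Hull Algorithms in Two and Three Dimensions. *Discrete Comput. Geom.* 16, 1996.

[10] M. Ben-Or. Lower Bounds for Algebraic Computation Trees. STOC, 1983.

[11] S. Chi and J. Lian. A Deterministic $O(n\log n)$ Algorithm for Fixed-Link Shortest Paths in Concave Monge Graphs. arXiv:2611.37194, 2026.

[12] K. Gajjar and J. Radhakrishnan. Parametric Shortest Paths in Planar Graphs. FOCS, 2019.

[13] L. Foschini, J. Hershberger, and S. Suri. On the Complexity of Time-Dependent Shortest Paths. *Algorithmica* 68, 2014.

[14] F. Dehne, M. T. Omran, and J.-R. Sack. Shortest Paths in Time-Dependent FIFO Networks. *Algorithmica* 62, 2012.

[15] G. Rote. The Convergence Rate of the Sandwich Algorithm for Approximating Convex Functions. *Computing* 48, 1992.
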